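# The price of adaptivity in online data poisoning: sharp certificates for convex learners

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who watches a model being trained can adapt its poison to the trajectory. Bose et al. (2025) bound the resulting damage with a dual certificate, which they instantiate for two learners. We give certificates for regularized stochastic gradient descent (SGD) on every convex Lipschitz loss, and we determine how much adaptivity is worth.

Measure a model by the static poisoning budget needed to produce it, when poison is limited by its gradient norm. Up to the usual fluctuations of SGD, an adaptive adversary with poisoning rate $\epsilon$ can push this budget above $R\epsilon$ in at most a fraction $e^{1-R^2}$ of the rounds, regardless of dimension, smoothness and conditioning. A one-dimensional integral therefore converts a static certificate into a certificate for the long-run dynamic loss, for every Lipschitz adversarial objective.

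In the worst single round, the largest ratio of the two budgets is $(1+o(1))\sqrt{\tfrac12\ln\kappa}$, where $\kappa$ is the condition number. The constant is exact, and the standard analysis gives only $\sqrt\kappa$. In dimension $d$ with unrestricted conditioning, the ratio is $e^{\Theta(d)}$.

## 1 INTRODUCTION

A model that is updated continually from user feedback is exposed to users who choose their feedback after seeing the model. Such *dynamic* attacks were developed by Wang and Chaudhuri (2018) and Zhang et al. (2020). Bose et al. (2025) asked whether a broad class of learning algorithms can be certified against them. They showed that every function $\lambda$ of the parameters yields an upper bound on the adversary's long-run reward. They then optimized over quadratic $\lambda$ for mean estimation and linear classification.

Two questions remain. Which $\lambda$ should one use for a general learner? And how much stronger can a dynamic adversary be than a *static* one, which fixes its poison in advance? We answer both for convex learning with norm-bounded poison gradients. Our contributions are the following.

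1. **A long-run certificate (Section 3).** Subtracting from the training objective its Lipschitz envelope gives a universal family of certificates. They show that a dynamic attack behaves like a mixture of static attacks whose budgets have a Gaussian tail.
2. **A certificate for every round (Section 4).** Even if the adversary knows when the model will be deployed, a static certificate remains valid after its budget is multiplied by the square root of a logarithm.
3. **The exact price of adaptivity (Section 5).** The optimal multiplier is asymptotically $\sqrt{\frac12\ln\kappa}$, and it is attained already in dimension $O(\log\log\kappa)$. For every $\kappa$ it is at most $e^{O(d)}$, which is also tight.

### 1.1 Related Work

**Data Poisoning.** Static attacks on convex learners are commonly designed through the optimality conditions of the target model (Koh et al., 2022; Lu et al., 2023). Our measure of static budget comes from the same conditions. Blanc and Valiant (2024) prove that adaptive and oblivious corruptions are equivalent if the learner is changed to run on a small random subsample. We study unmodified SGD, whose state the adversary sees at every step.

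**Certified Poisoning Defense.** Steinhardt et al. (2017) certify the loss of convex learners under static attacks. Sosnin et al. (2026) certify a finite training run exactly by mixed-integer programming, and Taheri and Zamani (2026) give probabilistic certificates under stochastic training. The closest work is Bose et al. (2025), whose threat model and long-run objective we adopt. It does not quantify the gap between dynamic and static attacks.

**Biased Gradients.** If gradients have bias at most $\delta$, then the time average of $\|\nabla L\|^2$ is $O(\delta^2)$. Under $\sigma$-strong convexity, the excess loss is $O(\delta^2/\sigma)$ (Ajalloeian and Stich, 2020; see also Sontag, 2022). These estimates give the middle column of Table 1. For gradient flows, the mean-square estimate is classical (Brezis, 1973), as are $L^p$ estimates in the linear case (de Simon, 1964). We are not aware of earlier nonlinear versions of the bounds in the last column.

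## 2 PROBLEM SETUP

| Quantity | Standard analysis | This paper |
|---|---|---|
| Fraction of time with static budget above $R\epsilon$ | $\le R^{-2}$ | $\le e^{1-R^2}$ |
| Worst budget ratio at condition number $\kappa$ | $\le\sqrt\kappa$ | $(1+o(1))\sqrt{\frac12\ln\kappa}$ |
| Worst budget ratio in dimension $d$ | no bound | $e^{\Theta(d)}$ |

*Table 1: The power of dynamic poisoning in the limit of small step size.*

**Online learning algorithm.** Let $\Theta\subset\mathbb R^d$ be compact and convex, with $\|\theta\|\le D$ on $\Theta$. Each loss $\ell(\cdot,z)$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $\nabla\ell$ denotes a measurable choice of subgradient. The learner runs

$$\theta_{t+1}=\Pi_\Theta\big(\theta_t-\eta(\nabla\ell(\theta_t,z_t)+\sigma\theta_t)\big),\tag{1}$$

where $\Pi_\Theta$ is Euclidean projection, $\eta,\sigma>0$ and $\eta\sigma\le1$. Put $B=G+\sigma D$. The hinge-loss learner of Bose et al. is the case $G=1$, $D=1/\sigma$, $B=2$.

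**Dynamic adversary.** In round $t$, the adversary sees the entire history and chooses $z_t^{\rm adv}$ from a set $\mathcal A$. With probability $\epsilon\in(0,1)$, the learner receives this point. Otherwise it receives a fresh sample from $\mathbb P^{\rm data}$. Define

$$L(\theta)=(1-\epsilon)\,\mathbb E_{z\sim\mathbb P^{\rm data}}\ell(\theta,z)+\frac\sigma2\|\theta\|^2,\qquad \delta=\epsilon G.$$

We assume the expectation is finite, set $L=+\infty$ outside $\Theta$, and write $\theta^*=\arg\min L$.

**Static adversary.** A static attack with budget $w$ chooses a distribution $Q$ on $\mathcal A$ and produces the minimizer of $L+w\,\mathbb E_Q\ell$. Budget $w=\epsilon$ corresponds to submitting independent samples from $Q$ in the protocol above. By first-order optimality, the resulting model lies in $\mathcal S(wG)$, where

$$\mathcal S(a)=\{\theta:\ \partial L(\theta)\text{ contains a vector of norm at most }a\}.$$

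This set is nonempty and compact.

Conversely, suppose every vector of norm at most $r$ is a subgradient of some $\mathbb E_Q\ell$ at $\theta$. If $\theta\in\mathcal S(a)$, then a static attack with budget $a/r$ produces $\theta$. We call $\mathcal A$ *complete* if this holds with $r=G$ throughout $\Theta$. In that case, $\mathcal S(wG)$ is exactly the set of models attainable with static budget $w$.

**Example.** Absolute-loss and Huber regression with features in the unit ball and unrestricted poison labels are complete. So is geometric-median estimation with unrestricted poison. For the hinge loss with poison in the unit ball, one can take $r=1/\max(1,\|\theta\|)$.

Our certificates hold for every $\mathcal A$. Completeness is needed only to match them with actual static attacks.

### 2.1 Adversarial Objective

The adversary's reward is any $K$-Lipschitz function $\ell_{\rm adv}:\Theta\to\mathbb R$, such as the loss on a target distribution or the prediction at one test point. It need not be convex or related to $L$. The long-run dynamic value and the static certificate are

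$$\rho_{\rm dyn}=\sup_{\text{adversaries}}\ \limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E\,\ell_{\rm adv}(\theta_t),\qquad V(a)=\max_{\theta\in\mathcal S(a)}\ell_{\rm adv}(\theta).$$

In our upper bounds, $V$ may be replaced by any relaxation of it.

### 2.2 Technical Approach: The Poisoned Flow

A *poisoned flow* is a solution of

$$\dot x(s)=u(s)-g(s),\qquad g(s)\in\partial L(x(s)),\qquad\|u(s)\|\le\delta.\tag{2}$$

We use the following facts (Brezis, 1973, Chapter III). Let $L$ be proper, closed and convex, let $L(x(0))<\infty$, and let $u$ be bounded and measurable.

- Equation (2) has a unique absolutely continuous solution.
- The function $L\circ x$ is absolutely continuous, with derivative $g\cdot\dot x$ almost everywhere.
- Two solutions satisfy $\|x(s)-\hat x(s)\|\le\|x(0)-\hat x(0)\|+\int_0^s\|u-\hat u\|$.

A standard tracking argument attaches such a flow to every attack.

**Lemma 1.** *Let $x(0)=\theta_0$, and let $u(s)=-\epsilon\nabla\ell(\theta_t,z_t^{\rm adv})$ for $s\in[t\eta,(t+1)\eta)$. The resulting flow has speed at most $B$, and*

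$$\mathbb E\|\theta_t-x(t\eta)\|^2\le4B^2\eta/\sigma\qquad\text{for all }t.$$

The proof is in Appendix A.

## 3 LONG-RUN CERTIFICATE

For $a\ge0$, define the Lipschitz (Pasch–Hausdorff) envelope of $L$ and the gap to it:

$$L_a(\theta)=\inf_y\{L(y)+a\|\theta-y\|\},\qquad\Lambda_a=L-L_a.$$

The function $L_a$ is convex and $a$-Lipschitz, and $0\le\Lambda_a\le L-\min L$. By the subgradient inequality, $\Lambda_a$ vanishes on $\mathcal S(a)$. Thus $\Lambda_a$ charges the adversary only for leaving the static set.

**Lemma 2.** *Every poisoned flow satisfies*

$$\int_0^T\big(\|g\|^2-a^2-\|u\|^2\big)\,\mathbf 1\{\|g\|>a\}\,ds\le2\Lambda_a(x(0)).\tag{3}$$

*Consequently, let $\xi=\|g(s)\|^2/\delta^2$ for a uniformly random $s\in[0,T]$, and let $\zeta=2(L(x(0))-\min L)/(T\delta^2)$. Then, for all $q\ge0$,*

$$\mathbb E(\xi-q)_+\le e^{-q}+\zeta,\qquad\Pr(\xi\ge q)\le e^{1-q}+\zeta.\tag{4}$$

*Proof.* The function $\Lambda_a\circ x$ is nonnegative and absolutely continuous. It vanishes whenever $\|g\|\le a$, so its derivative is zero at almost all such times. At almost all other times, using $g+\dot x=u$,

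$$\frac{d}{ds}\Lambda_a(x)\le g\cdot\dot x+a\|\dot x\|\le g\cdot\dot x+\frac{a^2+\|\dot x\|^2}{2}=\frac{a^2+\|u\|^2-\|g\|^2}{2}.$$

Integration gives (3).

Put $\varphi(q)=\mathbb E(\xi-q)_+$. With $a^2=q\delta^2$, inequality (3) gives $\varphi(q)\le\Pr(\xi>q)+\zeta$. Since $\varphi'(q)=-\Pr(\xi>q)$ almost everywhere, $e^q(\varphi(q)-\zeta)$ is nonincreasing. Its value at zero is at most $1$, which proves the first bound in (4). The second is trivial for $q\le1$, and otherwise follows from $\Pr(\xi\ge q)\le\varphi(q-1)$. ∎

The last step, from a bounded mean excess to an exponential tail, is familiar from the John–Nirenberg inequality (Bennett et al., 1981).

**Theorem 1.** *For every learner of the form (1), every initialization and every poison set,*

$$\rho_{\rm dyn}\le\int_0^\infty V\big(\delta\sqrt{1+q}\big)\,e^{-q}\,dq+3KB\sqrt{\eta/\sigma}.$$

*If $V(\delta\sqrt q)\le\psi(q)$ for a concave nondecreasing function $\psi$ on $[0,\infty)$, the integral can be replaced by $\psi(1)$. If $\mathcal A$ is complete, then also*

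$$\rho_{\rm dyn}\ge V(\delta)-KB\sqrt{\eta/\sigma}.$$

*Proof sketch.* Along the flow, $\ell_{\rm adv}(x)\le V(\|g\|)$. Apply (4) and then Lemma 1. The full proof is in Appendix A.

For example, a static bound $V(a)\le V(0)+Ca^k$ gives a dynamic bound $V(0)+C_kC\delta^k$ plus the SGD error. The factor $C_k$ depends only on $k$, and equals $1$ when $k\le2$. The theorem also supplies a defense: deploying the iterate from a secret, uniformly random round of a long run achieves the long-run bound.

**Remark 1 (An explicit dual certificate).** Suppose the formula defining $L$ is $\beta$-smooth on $\mathbb R^d$ and projection is inactive. Form $\Lambda_a$ without the constraint and put $\lambda=2\Lambda_a/\eta$. With $g=\nabla L(\theta)$, the next iterate $\theta'$ satisfies

$$\mathbb E\lambda(\theta')-\lambda(\theta)+(\|g\|^2-a^2-\delta^2)\mathbf 1\{\|g\|>a\}\le\beta\eta B^2$$

for every $\theta$ and $z^{\rm adv}$. This is a certificate in exactly the form of Bose et al. (2025, Theorem 1).

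To check it, choose $g_a\in\partial L_a(\theta)$, taking $g_a=g$ when $\|g\|\le a$. Smoothness of $L$ and convexity of $L_a$ bound the drift of $\lambda$ by $2(g-g_a)\cdot(u-g)+\beta\eta B^2$. Finally,

$$2(g-g_a)\cdot(u-g)=\|g_a\|^2+\|u\|^2-\|g\|^2-\|g-g_a-u\|^2.$$

**Remark 2 (Monotonicity is not enough).** On $\mathbb C$, the dynamics $\dot x=u-(\sigma+i)x$ are governed by a strongly monotone Lipschitz field. Constant inputs of size $\delta$ give equilibria with $|x|\le\delta$. The input $u=\delta e^{-is}$ sustains $|x|=\delta/\sigma$ forever. The tail bound (4) therefore depends on the field being a gradient.

## 4 CERTIFICATE FOR EVERY ROUND

An adversary who knows the deployment time can aim for the rare rounds in the tail of (4). The next result limits what it gains.

**Theorem 2.** *Let $\theta_0=\theta^*$ and*

$$R=\min\left\{\sqrt{1+\tfrac14\ln\tfrac1{\eta\sigma}},\ \ 2\cdot10^{3d}\right\}.$$

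*For every dynamic adversary and every round $t$,*

$$\mathbb E\operatorname{dist}\big(\theta_t,\mathcal S(R\delta)\big)\le3B\sqrt{\eta/\sigma}.$$

*In particular, $\mathbb E\,\ell_{\rm adv}(\theta_t)\le V(R\delta)+3KB\sqrt{\eta/\sigma}$.*

*Proof sketch.* Let $\tau$ be the time remaining until just after deployment, and let $y$ be a point near the deployed model. The potential

$$\Phi=\frac{L(x)-L(y)}{\tau}-\frac{\|x-y\|^2}{2\tau^2}\tag{5}$$

grows at rate at most $\delta^2/(4\tau)$, and its final value controls the final gradient. This gives the logarithmic bound. Moreover, each tenfold increase of $\sqrt\Phi$ requires a direction that has little positive correlation with all earlier ones. Only $O(d)$ such directions fit in $\mathbb R^d$. The full proof is in Appendix B.

Working backward from the last iterate follows Shamir and Zhang (2013). Potentials centered at the terminal point appear in Suh et al. (2022).

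## 5 THE EXACT PRICE OF ADAPTIVITY

Define

$$P(d,\kappa)=\sup\frac{\|\nabla L(x(T))\|}{\delta}.$$

The supremum is over all $\sigma$-strongly convex, $\beta$-smooth functions $L$ on $\mathbb R^d$ with $\beta/\sigma\le\kappa$, all poisoned flows started at the minimizer, and all $T$. For complete poison sets, it is the factor by which the static budget must grow to reproduce every dynamically reachable model.

If $\Theta$ contains the ball of radius $G/\sigma$, the flow of Lemma 1 started at $\theta^*$ stays in that ball and is unconstrained. For smooth losses, Theorem 2 then holds with $R=P(d,\kappa)$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $\kappa\ge16$,*

$$\min\left\{\tfrac12\ln\kappa-C\ln\ln\kappa,\ ce^{cd}\right\}\le P(d,\kappa)^2\le\min\left\{\tfrac12\ln\kappa+C\ln\ln\kappa,\ e^{Cd}\right\}.$$

*For sufficiently small $\epsilon$, the lower bound is realized as $\eta\to0$ by learners of the form (1) with complete poison sets.*

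*Proof sketch.* The upper bounds follow from (5). For the lower bound, we take $L$ to be a smoothed support function and make the model spiral toward the origin. The gradient is nearly radial along the spiral, so a force of size $\delta$ suffices to steer. Nevertheless, its radial component keeps growing. This is compatible with convexity because the direction follows a rough curve that never returns too close to its past. The full proof is in Appendices B and C.

The construction is inspired by Whitney's (1935) function that is nonconstant on an arc of critical points. It uses the lacunary curves familiar from snowflake embeddings (Kahane, 1981; Assouad, 1983).

Quadratic objectives have a much smaller dependence on dimension, but already force the Gaussian tail.

**Proposition 4.** *For quadratic $L$ on $\mathbb R^d$, every poisoned flow from the minimizer satisfies $\|g\|^2\le d\delta^2$. There is a quadratic with $\kappa=2^{d-1}$ and a periodic attack for which $\|g\|^2\ge d\delta^2/18$ during a fraction $2^{-d}$ of the time.*

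*Proof.* In an eigenbasis with eigenvalues $h_j$, we have $\dot g_j=h_j(u_j-g_j)$ and $g_j(0)=0$. Hence $|g_j|\le\delta$.

For the lower bound, take $h_j=2^j\sigma$ for $0\le j<d$, and use periods of length $1/\sigma$. Apply $u=\delta e_j$ while the time left in the period lies in $[1/(2h_j),1/h_j)$. Apply $u=0$ during the last fraction $2^{-d}$ of the period.

All coordinates stay nonnegative. At the end of its window, $g_j\ge(1-e^{-1/2})\delta$, and it retains at least a fraction $e^{-1/2}$ of this value until the period ends. Finally, $e^{-1}(1-e^{-1/2})^2>1/18$. ∎

Thus (4) is optimal up to the constant in its exponent. The example arises in Huber regression with threshold $1$ and $\epsilon\le\sigma\le2^{-d-1}$. Take benign labels equal to zero, and features equal to $e_j$ with probability $(h_j-\sigma)/(1-\epsilon)$ and zero otherwise. The flow then stays in the quadratic region of the benign loss.

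## 6 CONCLUSION AND FUTURE WORK

For regularized convex SGD, static gradient-norm certificates transfer to dynamic adversaries. The transfer costs a Gaussian average over budgets in the long run, and a factor asymptotic to $\sqrt{\frac12\ln\kappa}$ in the worst round.

The results reduce dynamic certification to bounding $V$, but do not give an efficient algorithm for $V$ in general. For poison sets far from complete, the certificates remain valid but need not be tight. The best constant in the tail exponent and the exact exponential rate in $d$ remain open.

## A Long-Run Certificate

### Proof of Lemma 1

The function $L$ is $(B-\delta)$-Lipschitz on $\Theta$. Hence $\|\dot x\|^2=u\cdot\dot x-(L\circ x)'\le B\|\dot x\|$, which gives the speed bound.

Condition on the history and on $z_t^{\rm adv}$. This fixes $x_t=x(t\eta)$, $y=x((t+1)\eta)$ and the input $u_t$ on that interval. Put $M(\theta)=L(\theta)-u_t\cdot\theta$.

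The stochastic gradient in (1) has norm at most $B$, and its conditional mean lies in $\partial M(\theta_t)$. Nonexpansiveness of projection and strong convexity give

$$\mathbb E_t\|\theta_{t+1}-y\|^2\le(1-\eta\sigma)\|\theta_t-y\|^2-2\eta\big(M(\theta_t)-M(y)\big)+\eta^2B^2.$$

On the same interval, $-\dot x\in\partial M(x)$ and $M(x)$ is nonincreasing. Therefore

$$\frac{d}{ds}\frac12\|x-\theta_t\|^2\le M(\theta_t)-M(x)\le M(\theta_t)-M(y).$$

Integrate this inequality and combine it with the previous one:

$$\mathbb E_t\|\theta_{t+1}-y\|^2\le\|\theta_t-x_t\|^2-\eta\sigma\|\theta_t-y\|^2+\eta^2B^2.$$

Since $\|\theta_t-y\|^2\ge\frac12\|\theta_t-x_t\|^2-\eta^2B^2$, the errors $E_t=\mathbb E\|\theta_t-x_t\|^2$ satisfy

$$E_{t+1}\le(1-\eta\sigma/2)E_t+2\eta^2B^2,\qquad E_0=0.$$

Induction gives $E_t\le4B^2\eta/\sigma$. ∎

### Proof of Theorem 1

For $s\in[t\eta,(t+1)\eta]$, Lemma 1 and $\eta\le\sqrt{\eta/\sigma}$ give $\mathbb E\|\theta_t-x(s)\|\le3B\sqrt{\eta/\sigma}$. Also $x(s)\in\mathcal S(\|g(s)\|)$ almost everywhere. With $T=N\eta$, it follows that

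$$\frac1N\sum_{t<N}\mathbb E\,\ell_{\rm adv}(\theta_t)\le\mathbb E\left[\frac1T\int_0^TV(\|g(s)\|)\,ds\right]+3KB\sqrt{\eta/\sigma}.$$

Apply (4) to each realization of the flow. It bounds the tails of $\xi$, up to the additive term $\zeta$, by those of one plus a standard exponential variable. Since $V$ is bounded and nondecreasing, integration over its level sets bounds the time average by

$$\int_0^\infty V\big(\delta\sqrt{1+q}\big)e^{-q}\,dq+\zeta\,(\sup V-V(0)).$$

Here $\zeta\to0$ uniformly over realizations, which proves the first claim. The second follows from Jensen's inequality and $\mathbb E\xi\le1+\zeta$.

For the last claim, choose $\theta_Q\in\mathcal S(\delta)$ attaining $V(\delta)$. By completeness, it minimizes $L+\epsilon\,\mathbb E_Q\ell$ for some $Q$. If the adversary submits independent samples from $Q$, then (1) is SGD on this strongly convex function. Thus

$$\mathbb E\|\theta_{t+1}-\theta_Q\|^2\le(1-\eta\sigma)\,\mathbb E\|\theta_t-\theta_Q\|^2+\eta^2B^2.$$

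The limit superior of the mean squared distance is at most $\eta B^2/\sigma$, and the claim follows. ∎

## B Certificate for Every Round

Let $x(0)=\theta^*$, and extend the flow to negative times by $x=\theta^*$ and $u=g=0$. Fix $T\ge0$, a number $0<\tau_0\le1/\sigma$, and a point $y$ with $L(y)<\infty$. For $s\le T$, put

$$\tau=T+\tau_0-s,\qquad v=\frac{x-y}{\tau},\qquad b=g\cdot v-\frac{L(x)-L(y)}{\tau}.$$

Convexity gives $b\ge0$. The potential (5) is absolutely continuous, and differentiation gives, almost everywhere,

$$\tau\dot\Phi=(g-v)\cdot(\dot x+v)-b=(g-v)\cdot u-\|g-v\|^2-b\le\frac{\delta^2}4.\tag{6}$$

### B.1 The logarithmic bound

Strong convexity gives $\|g\|^2\ge2\sigma(L(x)-\min L)$. Therefore

$$(L\circ x)'\le\frac{\delta^2-\|g\|^2}{2}\le\frac{\delta^2}2-\sigma(L(x)-\min L),$$

and $L(x)-\min L\le\delta^2/(2\sigma)$ at all times. In particular, $\Phi\le\delta^2/2$ when $\tau=1/\sigma$. Integrating (6) from that time yields

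$$2\Phi(T)\le\delta^2\left(1+\tfrac12\ln\tfrac1{\sigma\tau_0}\right).\tag{7}$$

**General losses.** Let $y$ minimize $L(y)+\|x(T)-y\|^2/(2\tau_0)$. Then $p=(x(T)-y)/\tau_0$ belongs to $\partial L(y)$. Consequently,

$$L(x(T))-L(y)\ge\tau_0\|p\|^2,\qquad2\Phi(T)\ge\|p\|^2.\tag{8}$$

The first inequality also gives $\|p\|\le B$. Take $\tau_0=\sqrt{\eta/\sigma}$. By (7) and (8),

$$y\in\mathcal S\left(\delta\sqrt{1+\tfrac14\ln\tfrac1{\eta\sigma}}\right),\qquad\|x(T)-y\|\le B\sqrt{\eta/\sigma}.$$

Lemma 1 with $T=t\eta$ now proves Theorem 2 for the first value of $R$.

**Smooth losses.** Take instead $y=x(T)-\frac{\tau_0}{1+\beta\tau_0}\nabla L(x(T))$. The descent inequality for a $\beta$-smooth function gives

$$2\Phi(T)\ge\frac{\|\nabla L(x(T))\|^2}{1+\beta\tau_0}.$$

We may assume $\beta=\kappa\sigma$. With $\tau_0=1/(\beta\ln\kappa)$, inequality (7) gives

$$P(d,\kappa)^2\le\left(1+\frac1{\ln\kappa}\right)\left(1+\tfrac12\ln\kappa+\tfrac12\ln\ln\kappa\right).$$

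This is the first upper bound in Theorem 3.

### B.2 The dimension bound

Rescale $L$ and time so that $\delta=1$. We claim that $2\Phi(T)\le(1.1\cdot10^{3d})^2$. Suppose otherwise.

**Selecting times.** We have $\Phi(0)\le0$. An absolutely continuous function maps null sets to null sets. Hence, for almost every level in $(0,\Phi(T))$, equations (2) and (6) hold at the first time that level is reached, and $\dot\Phi\ge0$ there.

Choose such times $s_1<\dots<s_{3d}$ with

$$10^j\le\sqrt{2\Phi(s_j)}\le1.1\cdot10^j.$$

Use a subscript $j$ for values at $s_j$. By (6), $\|g_j-v_j\|\le1$ and $0\le b_j\le1/4$. The identity $2\Phi=\|v\|^2+2(g-v)\cdot v-2b$ then gives

$$0.9\cdot10^j\le\|v_j\|\le1.3\cdot10^j.$$

**Comparing directions.** Let $i<j$, so that $\tau_i>\tau_j$. Monotonicity of convex difference quotients, followed by the subgradient inequality at $x(s_j)$, gives

$$g_i\cdot v_i-b_i=\frac{L(y+\tau_iv_i)-L(y)}{\tau_i}\ge\frac{L(y+\tau_jv_i)-L(y)}{\tau_j}\ge g_j\cdot v_i-b_j.$$

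It follows that $v_i\cdot v_j\le\|v_i\|^2+2\|v_i\|+1/4$. The Gram matrix $\Gamma$ of the unit vectors $v_j/\|v_j\|$ therefore satisfies

$$\Gamma_{ij}\le2\cdot10^{-|i-j|}\qquad(i\ne j).$$

**Counting directions.** We use a standard spectral argument for spherical codes. Write $\Gamma=I+\Gamma_+-\Gamma_-$, where $\Gamma_\pm$ are the entrywise positive and negative parts of $\Gamma-I$. Row sums give $\|\Gamma_+\|\le4/9$.

Since $\Gamma\succeq0$, the largest eigenvalue of $\Gamma_-$ is at most $13/9$. By Perron–Frobenius, that eigenvalue equals $\|\Gamma_-\|$. Thus $\|\Gamma\|\le26/9$. But $\Gamma$ has rank at most $d$, so

$$3d=\operatorname{tr}\Gamma\le d\,\|\Gamma\|<3d.$$

This contradiction proves the claim.

Now choose $y$ as in (8). We obtain $\|p\|\le2\cdot10^{3d}$ for every $\tau_0$. Let $\tau_0\to0$, so that $y\to x(T)$. The static sets are closed, so after undoing the rescaling,

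$$x(T)\in\mathcal S(2\cdot10^{3d}\delta).$$

This is the second upper bound in Theorem 3. Together with Lemma 1, it completes the proof of Theorem 2. ∎

## C The Matching Attack

For every sufficiently large $R$, we construct an instance with

$$d=O(\ln R),\qquad\ln\kappa\le2R^2+O(\ln R),\qquad P(d,\kappa)^2\ge R^2-1.\tag{9}$$

This implies the lower bound in Theorem 3. Indeed, $P$ is nondecreasing in both arguments, so one can take $R^2=\min\{\frac12\ln\kappa-C'\ln\ln\kappa,\ e^{c'd}\}$ for suitable constants. Bounded values of $R$ are covered by $P\ge1$, which follows by using a constant input.

We identify $\mathbb C$ with $\mathbb R^2$ and use real inner products. Until the parameter $\gamma\in(0,1/2]$ is fixed at the end of Section C.2, the constants $c,C$ are independent of $\gamma$ and $R$.

### C.1 A curve on the sphere

For $0\le r\le r_*=\gamma^{-1}\ln(2R)$, define

$$h(r)=\tfrac12e^{\gamma r},\qquad X(r)=(2\gamma h(r))^2,\qquad\omega_j(r)=2^{-j}X(r)\quad(j\ge1).$$

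Fix two smooth cutoffs. The first, $\chi:\mathbb R\to[0,1]$, vanishes on $(-\infty,4]$ and equals $1$ on $[8,\infty)$. The second, $\phi\ge0$, is supported in $[-1,1]$ and satisfies $\sum_{j\in\mathbb Z}\phi(\cdot-j)^2=1$. Put

$$A(r)=\big(\phi(2r-j)e^{6ir}\big)_{j\in\mathbb Z},\qquad W_j(r)=\frac{\chi(\omega_j)}{\sqrt{\omega_j}}\,e^{i\omega_j/(2\gamma)}\quad(j\ge1).$$

Then $\|A\|=1$ and $\|W\|^2\le\sum_{\omega_j>4}\omega_j^{-1}\le1/2$. Define the unit vector and its speed by

$$n(r)=\left(\sqrt{1-\|W(r)\|^2}\,A(r),\ W(r)\right),\qquad\nu(r)=\|n'(r)\|.$$

Only $O(\gamma^{-1}\ln R)$ coordinates are ever nonzero.

**Derivative bounds.** The phase of $W_j$ has derivative $\omega_j$. Its amplitude and the first two derivatives of that amplitude are $O(\omega_j^{-1/2})$, and they vanish when $\omega_j\le4$. Hence

$$|W_j'|\le C\omega_j^{1/2},\qquad|W_j''|\le C\omega_j^{3/2}.$$

The first block of $n$ has bounded first and second derivatives. Its squared speed is at least $\|A'\|^2/2\ge18$. Since $\sum_j\omega_j=X$, we also have $X-16\le\sum_j\omega_j\chi(\omega_j)^2\le X$. Therefore

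$$X+1\le\nu^2\le X+C,\qquad\|n''\|\le C(1+X)^{3/2}.\tag{10}$$

**Separation.** For $k=r-r_0$ with $0<|k|\le1$, we claim

$$\|n(r)-n(r_0)\|^2\ge c\min\{(1+X(r))k^2,\ |k|\}.\tag{11}$$

We use the inequality $\|\alpha e-\alpha'e'\|^2\ge\alpha\alpha'\|e-e'\|^2$, valid for unit vectors $e,e'$ and $\alpha,\alpha'\ge0$.

First, $A(r)\cdot A(r_0)\le\max\{\cos6k,0\}\le1-ck^2$, because $6<2\pi$. The first block thus contributes at least $ck^2$ to the left side of (11).

Next, let $r_+=\max(r,r_0)$ and $m=\min\{X(r_+)/2,\ 1/|k|\}$. If $m\le16e^2$, the first block already proves (11). Otherwise, choose $j\ge1$ with $m/2<\omega_j(r_+)\le m$. Between $r_0$ and $r$,

$$8\le m/(2e^2)\le\omega_j\le m.$$

On this interval, $|W_j|^2\ge1/m$, and the phase of $W_j$ changes by an amount between $cm|k|$ and $1$. This coordinate contributes at least $cmk^2$, which proves (11).

### C.2 A convex function with prescribed subgradients

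Define

$$g(r)=h(r)\left(n(r)+\frac{\gamma\,n'(r)}{\nu(r)^2}\right),\qquad H(x)=\max_{0\le r\le r_*}g(r)\cdot x.$$

We show that $g(r_0)$ is a subgradient of the convex function $H$ along the ray through $n(r_0)$. Since $g(r_0)\cdot n(r_0)=h(r_0)$, it suffices to prove, for all $r$ and with $k=r-r_0$, that

$$n(r)\cdot n(r_0)+\frac{\gamma\,n'(r)\cdot n(r_0)}{\nu(r)^2}\le e^{-\gamma k}.\tag{12}$$

**Case $|k|\le1$.** Since $n\cdot n'=0$, the left side of (12) equals

$$1-\gamma k-\tfrac12\|n(r)-n(r_0)\|^2+\frac{\gamma\,n'(r)\cdot\big(n(r_0)-n(r)+kn'(r)\big)}{\nu(r)^2}.$$

On this interval, $1+X$ varies by at most a factor $e^2$. By (10), the first- and second-order Taylor bounds show that the last term is at most $C\gamma\min\{(1+X(r))k^2,|k|\}$. For small $\gamma$, (11) bounds the whole expression by $1-\gamma k\le e^{-\gamma k}$.

**Case $k>1$.** The first blocks of $n(r)$ and $n'(r)$ have support disjoint from that of $n(r_0)$. Only the coordinates $W_j$ with $\omega_j(r_0)>4$ contribute, and there are at most $X(r_0)$ of them. Since $\omega_j(r)=e^{2\gamma k}\omega_j(r_0)$,

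$$|n(r)\cdot n(r_0)|\le\tfrac12e^{-\gamma k},\qquad|n'(r)\cdot n(r_0)|\le Ce^{\gamma k}X(r_0).$$

Also $\nu(r)^2\ge e^{2\gamma k}X(r_0)$. The left side of (12) is therefore at most $(\frac12+C\gamma)e^{-\gamma k}$.

**Case $k<-1$.** The first blocks again have disjoint supports. The left side is at most $\frac12+\gamma\le1\le e^{-\gamma k}$.

Thus (12) holds for a sufficiently small absolute constant $\gamma$, which we now fix.

### C.3 The trajectory

Define a radius, a position and a time by

$$\varrho(r)=\exp\left(-\int_0^r2h\nu\right),\qquad x=\varrho\,n,\qquad s(r)=\int_0^r2\nu\varrho.$$

Section C.2 gives $g\in\partial H(x)$. Differentiating with respect to $s$,

$$\dot x=\frac{n'}{2\nu}-hn,\qquad u:=\dot x+g=\left(\frac12+\frac{\gamma h}{\nu}\right)\frac{n'}{\nu}.$$

Since $\nu\ge\sqrt X=2\gamma h$, we have $\|u\|\le1$. So $x$ is a poisoned flow of $H$ with $\delta=1$. Its subgradients satisfy

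$$\|g(0)\|\le1/\sqrt2,\qquad\|g(r_*)\|\ge R,\qquad\max_r\|g(r)\|\le R+1.$$

By (10), $\nu\le\sqrt X+C/\sqrt X$. Consequently,

$$\ln\frac1{\varrho(r_*)}\le\int_0^{r_*}\left(4\gamma h^2+\frac C\gamma\right)dr\le2R^2+O(\ln R).\tag{13}$$

### C.4 Smoothness and strong convexity

Put $\mu=\varrho(r_*)R^{-5}$ and $\sigma=R^{-3}$. Define

$$H^\mu(x)=\min_y\left\{H(y)+\frac{\|x-y\|^2}{2\mu}\right\},\qquad L(x)=H^\mu(x)+\frac\sigma2\|x\|^2.$$

The Moreau envelope $H^\mu$ is convex, $(R+1)$-Lipschitz and $1/\mu$-smooth. So $L$ has condition number at most $\kappa=1+1/(\mu\sigma)$. By (13), $\ln\kappa\le2R^2+O(\ln R)$.

At $\tilde x=x+\mu g$, we have $\nabla H^\mu(\tilde x)=g$. Hence $\tilde x$ is a flow of $L$ with input

$$\tilde u=u+\mu\dot g+\sigma\tilde x.$$

The bounds (10) give $\|dg/dr\|=O(R^2)$. Moreover, $ds/dr\ge2\varrho(r_*)$ and $\|\tilde x\|\le2$. Therefore

$$\|\tilde u\|\le\delta_R:=1+O(R^{-3}).$$

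The gradient of $L$ has norm at most $1$ at the start of this trajectory, and at least $R-2R^{-3}$ at its end.

Starting from the minimizer, the constant input $\nabla L(\tilde x(0))$ drives the flow arbitrarily close to $\tilde x(0)$. Follow it with $\tilde u$. Continuous dependence on the initial point gives

$$P(d,\kappa)\ge\frac{R-2R^{-3}}{\delta_R},$$

which proves (9) for large $R$.

### C.5 Realization by SGD

Take $\epsilon\le1/(R+2)$ and put $\alpha=\epsilon/\delta_R$. Use a single benign datapoint with loss $\alpha H^\mu/(1-\epsilon)$ and weight decay $\alpha\sigma$. Let $\mathcal A$ be the unit ball, with poison losses $\ell(\theta,z)=-z\cdot\theta$. Let $\Theta$ be the ball of radius $1/(\alpha\sigma)$.

All losses are $1$-Lipschitz, the poison set is complete, and the clean objective is $\alpha L$. Include the initial constant phase in $\tilde u$, and let the adversary submit

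$$z_t^{\rm adv}=\tilde u(\alpha\eta t)/\delta_R.$$

As $\eta\to0$, the inputs in Lemma 1 converge in $L^1$ to $s\mapsto\alpha\tilde u(\alpha s)$ on the finite attack interval. The associated flows converge to the constructed trajectory with time rescaled. By Lemma 1, the final SGD iterate converges to its endpoint in mean square. This completes the proof of Theorem 3. ∎
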